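# Maximizing Distance Correlation on Graphs: The Limits of Iterative Screening

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative vertex screening deletes vertices in rounds and returns the visited subgraph whose distance correlation with the label is largest. We ask how close this comes to the most correlated subgraph, and how close any efficient method can come. We answer both questions for two-class inhomogeneous Erdős–Rényi graphs. The main tool is an explicit formula for the distance correlation, accurate up to constant factors for every graph size, sparsity pattern and signal strength. With $n$ vertices and edge probabilities in $[\theta,1-\theta]$, the worst-case fraction of the maximum attained by iterative screening is of exact order $\theta^4+\theta/n$. A modified method attains $\theta^2+n^{-2}$, and for polynomially small $\theta$ it is NP-hard to improve this by any power of $n$. In dense graphs, iterative screening attains a constant fraction, whereas conventional screening guarantees only order $n^{-1/2}$. Finally, the most correlated subgraph can be nearly useless for classification even when the signal subgraph classifies almost perfectly.

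**Keywords:** distance correlation, iterative screening, densest subgraph, hardness of approximation

## 1. Introduction

When labeled graphs share a vertex set, as in brain imaging, one often seeks a small subgraph that carries the dependence on the label [1, 2]. Shen, Wang, Badea, Priebe and Vogelstein [1] score each vertex by the distance correlation [3] between its adjacency row and the label. They repeatedly delete low-scoring vertices and return the visited subgraph of largest distance correlation. Their theory assumes that the output has at least as many vertices as the signal subgraph. The stopping rule and the benefit of iterating are supported by experiments.

Selecting features by maximizing a dependence measure is a well-established approach [4]. Liu and Ruan [5] showed that maximizing the Hilbert–Schmidt independence criterion can omit relevant features. Wang, Dey and Xie [6] gave exact and approximate algorithms for an NP-hard kernel selection problem with a prescribed number of features. Separately, high-dimensional expansions relate distance covariance to sums of squared covariances [7], and the energy distance to differences in means and total variances [8, 9, 10]. These expansions are asymptotic and require regularity conditions. To compare all subgraphs, we need multiplicative bounds that hold simultaneously for single edges, sparse blocks and the whole graph.

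This paper asks: *how much of the largest subgraph distance correlation does iterative screening capture, and what is the best possible in polynomial time?*

We first prove the required multiplicative formula, with no condition on the edge probabilities. It shows that maximizing distance correlation is, up to constants, a densest subgraph problem when all edges are dense. When dense and sparse edges are mixed, the problem contains maximum clique. We then determine the worst-case performance of iterative screening, improve on it, and prove that the improvement has the optimal exponent.

## 2. Preliminaries

### 2.1 Setting and Notations

Let $V=[n]$, and let $Y\in\{0,1\}$ have class probabilities $\pi_0,\pi_1>0$. Given $Y=y$, the undirected graph $A$ contains each pair $e$ independently with probability $P_y(e)$. Put
$$\Delta_e=P_1(e)-P_0(e),\qquad s_{ye}=P_y(e)(1-P_y(e)).$$
The signal set $S$ consists of the endpoints of the pairs with $\Delta_e\neq0$. For $0<\theta\le1/4$, let $\mathcal M(n,\theta)$ be the class of models with $P_0\ne P_1$ and all probabilities in $[\theta,1-\theta]$.

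For a set $F$ of pairs, let $v_y=\sum_{e\in F}s_{ye}$ and $\tau_y=\sum_{e\in F}s_{ye}^2$. Define
$$w=\sum_{e\in F}\Delta_e^2,\qquad g=v_1-v_0,\qquad v=\frac{v_0+v_1}2,\qquad \tau=\frac{\tau_0+\tau_1}2,$$
$$T=w+\frac{g^2}{1+v},\qquad \nu=\sqrt\tau+\min(1,v).$$
A vertex set $U$ used as an argument stands for the set of pairs inside $U$. Its *signal density* is $\rho(U)=w(U)/|U|$. We write $\rho^*=\max_U\rho(U)$ and $\bar\rho=\min(1,\rho^*)$.

### 2.2 Distance Correlation

With primes denoting independent copies of $(X,Y)$,
$$\mathrm{Dcov}(X,Y)=\mathbb E\|X-X'\|\|Y-Y'\|+\mathbb E\|X-X'\|\,\mathbb E\|Y-Y'\|-2\mathbb E\|X-X'\|\|Y-Y''\|.$$
As in [1], we set $\mathrm{Dcor}(X,Y)=\mathrm{Dcov}(X,Y)/\sqrt{\mathrm{Dcov}(X,X)\mathrm{Dcov}(Y,Y)}$, with $0/0=0$. This is the square of the coefficient in [3]. Write
$$R(F)=\mathrm{Dcor}\big((A_e)_{e\in F},Y\big),\qquad R^*=\max_{U\subseteq V}R(U).$$

### 2.3 Vertex Screening

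*Iterative screening* [1] fixes $\delta\in(0,1)$ and starts from $U_1=V$. While $|U_k|>1$, it gives each $u\in U_k$ the score
$$\beta(u)=R\big(\{uu':u'\in U_k\setminus\{u\}\}\big).$$
The threshold is the $\lceil\delta|U_k|\rceil$-th smallest score. Vertices above it are kept in $U_{k+1}$, and vertices below it are deleted. Ties may be resolved in any way that deletes at least $\lceil\delta|U_k|\rceil$ vertices. The output $\hat S$ maximizes $R(U_k)$ over $k$.

*Conventional screening* computes the scores once, on $V$, and keeps the vertices above a threshold. We grant it the real threshold that maximizes $R$.

**Definition 1.** The *efficiency* of a method is the infimum of $R(\hat S)/R^*$ over $\mathcal M(n,\theta)$.

## 3. Main Method

Distance correlation normalizes each row by its own variability. A sparse row with little signal can therefore outrank a dense row with much more. Our method scores rows by their unnormalized squared differences instead.

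**Algorithm 1: Squared-Difference Screening**

1. Pair graphs of class 1 with graphs of class 0 and take their differences. Split the differences into $2\lfloor\log_2n\rfloor$ groups of equal size, discarding leftovers. Set $U_1=V$ and $k=1$.
2. Let $\hat\Delta$ and $\hat\Delta'$ be the averages of two unused groups. For $u\in U_k$, compute
$$\hat w_u=\sum_{u'\in U_k\setminus\{u\}}\hat\Delta_{uu'}\hat\Delta'_{uu'}.$$
3. Let $U_{k+1}$ consist of the $\lfloor|U_k|/2\rfloor$ vertices with the highest scores. If $|U_{k+1}|\ge2$, increase $k$ and return to step 2.
4. Output the scored set $U_k$ with the largest average score.

On $m$ graphs the algorithm takes $O(mn^2)$ operations. Its population version uses $\Delta$ in place of both averages. That version is greedy peeling for the densest subgraph [11], in a batch form like that of [12], applied to the weights $\Delta_e^2$. The split-sample product is a standard statistic in graph two-sample testing [13]. Our contribution is the guarantee for distance correlation and its optimality.

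## 4. Theoretical Properties

We use the following conventions:

- The priors and $\delta$ are fixed. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants depending only on them, unless stated otherwise.
- Efficiency statements concern $n\ge n_0$, where $n_0$ is a constant.
- In computational statements, the priors and edge probabilities are rational.

Our first result evaluates the distance correlation of any set of edges.

**Theorem 1.** *For every finite set $F$ and all edge probabilities in $[0,1]$,*
$$R(F)\asymp\frac{T}{T+\nu}.$$
*Moreover, along any sequence of models with $v\to\infty$ and $R(F)\to0$,*
$$R(F)=(1+o(1))\,\pi_0\pi_1\,\frac{w+g^2/(8v)}{\sqrt{\tau+1/64}}.$$

The numerator agrees with the expansions in [8, 10] where those apply. For a row with probabilities of order $\theta$, we have $\tau\asymp n\theta^2$. The constant $1/64$ thus dominates the denominator when the expected degree is much smaller than $\sqrt n$.

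For fixed $\theta$, the theorem gives $R(U)\asymp\min(1,\rho(U))$, so the stopping rule searches for a densest subgraph of the signal. The next result measures how well the search succeeds at every $\theta$.

**Theorem 2.** *The efficiency of iterative screening is $\asymp\theta^4+\theta/n$. For fixed $\theta$, the efficiency of conventional screening is $\asymp n^{-1/2}$, with constants depending on $\theta$.*

In dense graphs, iteration therefore improves the worst case by a factor of order $\sqrt n$. In sparse graphs, a different score does better.

**Theorem 3.** *The population version of Algorithm 1 has efficiency $\gtrsim\theta^2$. Returning the single pair that maximizes $\Delta_e^2/(s_{0e}+s_{1e})$ has efficiency $\gtrsim n^{-2}$. Using the first method when $\theta\ge1/n$ and the second otherwise gives efficiency*
$$\gtrsim\theta^2+n^{-2}.$$
*Furthermore, suppose each class contains at least $C\sqrt n(\log n)^{3/2}/\bar\rho$ sampled graphs, for a large constant $C$. Then Algorithm 1 satisfies $R(\hat S)\gtrsim\theta^2R^*$ with probability at least $1-1/n$.*

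The exponent in this guarantee cannot be improved.

**Theorem 4.** *Fix a rational $\alpha>0$ and any $\varepsilon>0$, and let $\theta=n^{-\alpha}$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm with input $(P_0,P_1)$ has efficiency at least $n^{\varepsilon}(\theta^2+n^{-2})$ for all large $n$.*

*Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm attains, on every labeled data set, a fraction $n^{\varepsilon-2}$ of the largest sample distance correlation of an induced subgraph.*

Finally, even exact maximization need not preserve classification accuracy. Let $L^*(U)$ be the Bayes error based on the subgraph induced by $U$.

**Theorem 5.** *There is a constant $C$ with the following property. For every $\varepsilon>0$, all sufficiently large $p$ and all $n\ge p$, some model in $\mathcal M(n,1/4)$ has $|S|=p$ and $L^*(S)\le\varepsilon$, while*
$$|U|\le C\qquad\text{and}\qquad L^*(U)\ge\min(\pi_0,\pi_1)-\varepsilon$$
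*for the output $U$ of iterative screening and for every maximizer $U$ of $R$.*

The omission of relevant features found in [5] thus persists for the normalized criterion, and it can cost almost all predictive power.

For a fixed model, the finitely many sample distance correlations converge almost surely [3]. The proofs of Theorems 2 and 5 tolerate sufficiently small errors in the scores. Their conclusions therefore hold for the sample procedures with probability tending to one as $m\to\infty$. In particular, the assumption $|\hat S|\ge p$ in [1] cannot be dropped.

## 5. Examples

This section describes the extremal models. They are analyzed in the appendix, and no result relies on simulation.

### 5.1 Iterative Screening

Let $r=\min(\lceil1/\theta\rceil,\lfloor\delta n/2\rfloor)$. Partition $V$ into blocks $V_1,V_2,V_3$ with $|V_1|=r$ and $|V_1|+|V_2|=\lceil\delta n\rceil$. The block probabilities are
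$$P_y=\begin{bmatrix}\theta+ya&1/2&\theta\\ 1/2&1/2&\theta+yb\\ \theta&\theta+yb&\theta\end{bmatrix},\qquad nb^2=C_1r\eta a^2,\qquad \eta=\frac{\theta}{\sqrt n}+\theta^2,$$
where $C_1$ is a large constant and $a,b>0$ are small.

The block $V_1$ has a much larger correlation than the whole graph, but its rows are diluted by dense noise. The sparse rows of $V_3$ receive the highest scores. The first round therefore keeps only $V_3$, whose induced subgraph is independent of the label.

### 5.2 Conventional Screening

Let $P_0\equiv1/2$ and $\Delta_{12}=1/10$. Call $\lceil\sqrt n\rceil$ of the remaining vertices hubs and the rest leaves. Set $\Delta_e=\sqrt{C_1/n}$ on hub–leaf pairs and $\Delta_e=0$ elsewhere. Any threshold that keeps the informative pair $\{1,2\}$ also keeps every hub.

### 5.3 Maximum Clique

Let $\Gamma$ be a graph on $h\ge8$ of the $n$ vertices, with clique number $\omega\ge2$. Set
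$$P_y(e)=\begin{cases}1/h+y/h^2&\text{if }e\text{ is an edge of }\Gamma,\\ 1/2&\text{otherwise.}\end{cases}$$
Every non-edge adds dense noise, and we show that $R^*\asymp\omega^2/h^3$.

## 6. Conclusion

Under independent edges, four explicit sums determine the distance correlation up to constants. This yields the worst-case efficiency of iterative screening and, for polynomially small $\theta$, the best exponent achievable in polynomial time. It also shows that the stopping rule favors concentrated signal over total signal, so its output need not classify well.

Our results concern two classes and conditionally independent edges. Theorem 4 leaves subpolynomial factors undetermined and does not identify the best constant for fixed $\theta$. Its hard instances mix dense and sparse pairs. We leave open the optimal efficiency when all probabilities have the same small order.

---

# APPENDIX

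## A.1 Technical Preliminaries

### A.1.1 Covariance Representation

We use the following facts from [14, 15]. There is a map $\phi$ from $\{0,1\}^F$ to a Euclidean space with $\|\phi(x)-\phi(x')\|^2=2\|x-x'\|$. Distance covariance is the squared Frobenius norm of the cross-covariance of the embedded variables. The label embeds as $\sqrt2\,Y$.

Let $X_0,X_1$ be independent edge vectors from the two classes. Put $\Sigma_y=\mathrm{Cov}\,\phi(X_y)$ and $\psi=\mathbb E\phi(X_1)-\mathbb E\phi(X_0)$. The energy distance is
$$\mathcal E=\|\psi\|^2=2\mathbb E\|X_0-X_1\|-\mathbb E\|X_0-X_0'\|-\mathbb E\|X_1-X_1'\|.$$
Since $\mathrm{Dcov}(X,Y)=2\pi_0^2\pi_1^2\mathcal E$ and $\mathrm{Dcov}(Y,Y)=4\pi_0^2\pi_1^2$,
$$R(F)=\frac{\pi_0\pi_1\mathcal E}{\|\pi_0\Sigma_0+\pi_1\Sigma_1+\pi_0\pi_1\psi\psi^\top\|}\asymp\frac{\mathcal E}{\mathcal E+\|\Sigma_0\|+\|\Sigma_1\|}.\tag{1}$$
Matrix norms are Frobenius norms. The comparison holds because the three matrices are positive semidefinite.

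### A.1.2 Integral Representation

Let $\mu(dz)=z^{-3/2}dz/(2\sqrt\pi)$ on $(0,\infty)$, and write $t=1-e^{-z}$. The classical Gaussian mixture formula [16] gives, for binary vectors,
$$\|x-x'\|=\int\big(1-e^{-z\|x-x'\|^2}\big)\,d\mu,\qquad e^{-z\|x-x'\|^2}=\prod_e\big(1-t\,\mathbf 1\{x_e\ne x_e'\}\big).\tag{2}$$
For fixed $c>0$ and $j\ge1$, uniformly in $B\ge1$,
$$\int t^je^{-ctB}\,d\mu\asymp B^{1/2-j}.\tag{3}$$
Indeed, $z/2\le t\le z$ for $z\le1$, and the range $z>1$ contributes $O(e^{-cB/2})$. We also need the gamma integrals
$$\int ze^{-2vz}\,d\mu=\frac1{2\sqrt{2v}},\qquad\int z^2e^{-2vz}\,d\mu=\frac1{8v\sqrt{2v}}.\tag{4}$$
Finally, $s_{ye}\le1/4$ and $|s_{1e}-s_{0e}|\le|\Delta_e|$. Hence $\tau\le v/4$, $|g|\le2v$ and $g^2\le|F|w$.

## A.2 Theorem Proofs

### A.2.1 Proof of Theorem 1

We estimate the numerator and denominator of (1) separately.

**Lemma 6.** *With $B=1+v+w$, we have $\mathcal E\asymp T/\sqrt B$. If $v\to\infty$ and $T=o(v)$, then*
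$$\mathcal E=(1+o(1))\frac{w+g^2/(8v)}{\sqrt{2v}}.$$

*Proof.* Set
$$f_{ye}=1-2ts_{ye}\in[1/2,1],\qquad f_{*e}=1-t(s_{0e}+s_{1e}+\Delta_e^2)\in[0,1].$$
Let $f_0,f_1,f_*$ be their products over $e$, so that $e^{-4tv_y}\le f_y\le e^{-2tv_y}$. By (2), $\mathcal E=\int Q\,d\mu$, where
$$Q=f_0+f_1-2f_*=\big(\sqrt{f_0}-\sqrt{f_1}\big)^2+2\sqrt{f_0f_1}\Big(1-\frac{f_*}{\sqrt{f_0f_1}}\Big).\tag{5}$$

Consider the Gram matrix of the two Bernoulli laws of $e$ under the kernel $\left[\begin{smallmatrix}1&1-t\\1-t&1\end{smallmatrix}\right]$. Its determinant gives the identity $f_{0e}f_{1e}-f_{*e}^2=t(2-t)\Delta_e^2$. Therefore
$$\frac{f_*^2}{f_0f_1}=\prod_e\Big(1-\frac{t(2-t)\Delta_e^2}{f_{0e}f_{1e}}\Big),\qquad 1-e^{-tw/2}\le1-\frac{f_*}{\sqrt{f_0f_1}}\le8tw.\tag{6}$$

Let $\ell=\log(f_0/f_1)$. The first term of (5) lies between $\min(f_0,f_1)\ell^2/4$ and $\max(f_0,f_1)\ell^2/4$. By Cauchy–Schwarz,
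$$\ell=\sum_e\int_{s_{0e}}^{s_{1e}}\frac{2t\,ds}{1-2ts}=2tg+O\big(t^2\sqrt{w\tau}\big).\tag{7}$$

*Lower bound.* For $z\le1/B$ we have $f_0,f_1\asymp1$, so $Q\gtrsim\ell^2+tw$. In this range $t^4w\tau\le tw$, so (7) gives $Q\gtrsim zw+z^2g^2$. Integrating,
$$\mathcal E\gtrsim(w+g^2/B)/\sqrt B.$$
Also $w+g^2/B\asymp T$. This is clear if $w\le1+v$, and otherwise $g^2/(1+v)\le4v\le4w$.

*Upper bound.* If $T\ge B/10$, then
$$\mathcal E\le2\mathbb E\|X_0-X_1\|\le2\sqrt{2v+w}\lesssim T/\sqrt B.$$
If $T<B/10$, then $w<B/10$ and $g^2<B^2/10$. Since $v_y=v\pm g/2$, it follows that
$$B/2\le1+v_y\le2B\qquad(y=0,1).\tag{8}$$
Thus $f_y\lesssim e^{-tB}$, and (5)–(7) give
$$Q\lesssim e^{-tB}\big(tw+t^2g^2+t^4wB\big)\lesssim T\,t\,e^{-tB/2}.\tag{9}$$
Now apply (3).

*Asymptotics.* Put $z=x/v$ with $x$ fixed. Since $w=o(v)$ and $g=o(v)$, both $f_y$ tend to $e^{-2x}$. The product formula in (6), together with (7), gives
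$$Q=e^{-2x}(2zw+z^2g^2)+o(T/v).$$
By (9), $vQ/T\lesssim xe^{-x/4}$ for $z\le1$, and the range $z>1$ contributes $O(Te^{-v/4})$ to $\mathcal E$. Dominated convergence and (4) finish the proof. ∎

**Lemma 7.** *With $\nu_y=\sqrt{\tau_y}+\min(1,v_y)$, we have $\|\Sigma_y\|\asymp\nu_y/\sqrt{1+v_y}$. If $v\to\infty$ and $T=o(\nu)$, then for all $y,y'\in\{0,1\}$,*
$$\langle\Sigma_y,\Sigma_{y'}\rangle=(1+o(1))\frac{\tau+1/64}{2v}.$$

*Proof.* Let $X,X'$ be independent, from classes $y,y'$. Write $X_e=p_e+\sigma_e\xi_e$ and $X'_e=p'_e+\sigma'_e\xi'_e$, where $\xi_e,\xi'_e$ are standardized. For a constant coordinate, take the standardized variable to be zero. The nonzero products $\xi_I=\prod_{e\in I}\xi_e$ form an orthonormal basis. Parseval's identity and (2) give
$$\langle\Sigma_y,\Sigma_{y'}\rangle=\sum_{I,J\neq\emptyset}K_{IJ}^2,\qquad K_{IJ}=\int G_{IJ}\,d\mu,\qquad G_{IJ}=\mathbb E\big[e^{-z\|X-X'\|^2}\xi_I\xi'_J\big].$$
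With $h_e=\mathbb P(X_e\ne X'_e)$, the matrix $G$ is the tensor product of the matrices
$$\begin{bmatrix}1-th_e&-t(1-2p_e)\sigma'_e\\-t(1-2p'_e)\sigma_e&2t\sigma_e\sigma'_e\end{bmatrix}.$$
Its singleton entries are, for $e\ne e'$,
$$G_{ee}=2t\sigma_e\sigma'_e\prod_{i\ne e}(1-th_i),\qquad G_{ee'}=t^2(1-2p'_e)\sigma_e(1-2p_{e'})\sigma'_{e'}\prod_{i\neq e,e'}(1-th_i).\tag{10}$$

*Singleton entries for $y=y'$.* Put $B_y=1+v_y$ and $\gamma_e=(1-2p_e)\sigma_e$. Then $\sum\gamma_e^2=v_y-4\tau_y$ and $\sum\gamma_e^4\le\tau_y$. The products in (10) are $\asymp f_y$, so (3) gives
$$K_{ee}\asymp s_{ye}B_y^{-1/2},\qquad|K_{ee'}|\asymp|\gamma_e\gamma_{e'}|B_y^{-3/2}.$$
The squares of these entries sum to order
$$\frac1{B_y}\Big(\tau_y+\frac{(v_y-4\tau_y)^2}{B_y^2}\Big)\asymp\frac{\nu_y^2}{B_y}.$$
The last step uses $4\tau_y/B_y\le\sqrt{\tau_y}$.

*Other entries for $y=y'$.* We claim that their Frobenius norm is $O(\nu_y/B_y)$. Put $\lambda_e=t^2\gamma_e^2/f_{ye}^2$ and $\zeta_e=4t^2s_{ye}^2/f_{ye}^2$. Their sums over $e$ satisfy $\lambda\le4t^2v_y$ and $\zeta\le16t^2\tau_y\le4t^2v_y$, and
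$$G_{IJ}^2=f_y^2\prod_{e\in I\triangle J}\lambda_e\prod_{e\in I\cap J}\zeta_e.$$
The terms with $|I\setminus J|=i$, $|J\setminus I|=j$ and $|I\cap J|=l$ sum to at most $f_y^2\lambda^{i+j}\zeta^l/(i!\,j!\,l!)$.

For nonempty $I,J$ that are not both singletons, there are two cases. Either $l\ge1$ and $i+j+l\ge2$, or $l=0$, $i,j\ge1$ and $i+j\ge3$. The total is therefore at most
$$f_y^2(\zeta+\lambda^2)\big(e^{2\lambda+\zeta}-1\big).$$
Here $2\lambda+\zeta\le12t^2v_y$ and $f_y^2\le e^{-4tv_y}$. So if $t\le1/6$ or $v_y\le1$, the square root of the total is
$$\lesssim e^{-tv_y}\big(t^2\sqrt{v_y\tau_y}+t^3v_y^{3/2}\big).$$
By (3), this integrates to $O(\nu_y/B_y)$.

If $t>1/6$ and $v_y>1$, we use instead
$$\|G\|^2=\mathbb Ee^{-2z\|X-X'\|^2}\le f_y\le e^{-v_y/3}.$$
This range has bounded $\mu$-measure and $\nu_y\ge1$, so it also contributes $O(\nu_y/B_y)$. Minkowski's inequality proves the claim, and with it the first assertion.

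*Asymptotics.* Now $\nu\asymp\sqrt{\tau+1}\lesssim\sqrt v$, so $w=o(\sqrt{\tau+1})$ and $g=o(v)$. For every $y,y'$, we get $\sum h_e=(2+o(1))v$ and
$$\tilde\tau:=\sum_es_{ye}s_{y'e}=\tau+O(\sqrt{w\tau})=\tau+o(\tau+1).$$
At $z=x/v$, the products in (10) tend to $e^{-2x}$ uniformly in $e,e'$. They are $O(e^{-tv})$ for all $z$. By dominated convergence and (4), the squared singleton entries of $K$ sum to
$$\frac{1+o(1)}{2v}\Big(\tilde\tau+\frac{(v_y-4\tilde\tau)(v_{y'}-4\tilde\tau)+O(\tilde\tau)}{64v^2}\Big)=(1+o(1))\frac{\tau+1/64}{2v}.$$
For $y=y'$, the other entries are negligible by the claim. For $y\ne y'$, the display is a lower bound, and Cauchy–Schwarz gives the matching upper bound. ∎

We now combine the lemmas. If $T<B/10$, then (1), (8) and $\nu_0+\nu_1\asymp\nu$ give $R(F)\asymp T/(T+\nu)$. If $T\ge B/10$, then $\mathcal E\gtrsim1\gtrsim\|\Sigma_y\|$ and $T\gtrsim\nu$, so both sides are of order one.

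If $v\to\infty$ and $R(F)\to0$, the first assertion gives $T=o(\nu)$. The term $\psi\psi^\top$ in (1) is then negligible, and the asymptotic parts of the lemmas give the second assertion. ∎

### A.2.2 Proof of Theorem 2

**Lemma 8.** *(a) If $F$ has $d\ge1$ pairs with probabilities in $[\theta,1-\theta]$, then*
$$\min\Big(1,\frac w{\sqrt d}\Big)\lesssim R(F)\lesssim\min\Big(1,\frac w\theta,\frac w{\theta^2\sqrt d}\Big).$$
*(b) Let $0<a\le\theta\le1/8$ and $2\le|U|\le2/\theta$. If $P_y=\theta+ya$ on all pairs in $U$, then $R(U)\asymp\min(1,|U|^2a^2/\theta)$.*

*Proof.* (a) The lower bound follows from $T\ge w$ and $\nu\le2\sqrt d$. For the upper bounds, note that $v\ge d\theta/2$ and $\nu\ge\theta\sqrt d/2$. Hence $g^2/v\le2w/\theta$ and $T\le3w/\theta$, which gives the last bound. Since $(1+v)\nu\ge v$, we also have $T/\nu\le w/\nu+g^2/v\le4w/\theta$.

(b) With $N=|U|$, we have $g\asymp N^2a$, $v\asymp N^2\theta$ and $\sqrt\tau\asymp N\theta\lesssim\min(1,v)$. Thus $T/\nu\gtrsim g^2/v\asymp N^2a^2/\theta$. Part (a) gives the upper bound. ∎

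In particular,
$$R(U)\gtrsim\min(1,\rho(U)),\qquad\bar\rho\gtrsim\theta^2R^*.\tag{11}$$
Let $w_u(U)=\sum_{u'\in U\setminus\{u\}}\Delta_{uu'}^2$, and let $D$ maximize $\rho$. Then $|D|\ge2$. Deleting a vertex cannot increase the density of $D$, so, as in [11],
$$w_u(D)\ge\rho^*\qquad(u\in D).\tag{12}$$

*Iterative screening, lower bound.* Consider the first round that deletes a vertex of $D$. Let $U\supseteq D$ be the current set and $N=|U|$. By (12) and Lemma 8, the threshold is $\gtrsim\bar\rho/\sqrt N$.

At least $(1-\delta)N$ vertices score at or above the threshold. By the last bound in Lemma 8(a), each has $w_u(U)\gtrsim\theta^2\bar\rho$. Hence $\rho(U)\gtrsim\theta^2\bar\rho$, and (11) gives
$$R(\hat S)\ge R(U)\gtrsim\theta^4R^*.$$
Also $R(\hat S)\ge R(V)\gtrsim\min(1,w(V)/n)$, while $R^*\lesssim\min(1,w(V)/\theta)$. Thus $R(\hat S)\gtrsim(\theta/n)R^*$.

*Iterative screening, upper bound.* Efficiency is at most one, so we may assume $\theta\le\theta_0$ for a small constant $\theta_0$. Use the model of Section 5.1, with $a$ so small that $a,b\le\theta$ and every ratio $T/\nu$ is at most one. Both $V_2$ and $V_3$ have order $n$ vertices.

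A row in $V_1\cup V_2$ has $v\asymp n$, $\nu\asymp\sqrt n$ and $T\asymp w$. A row in $V_3$ has $g\asymp nb$, $v\asymp n\theta$ and $\sqrt\tau\asymp\theta\sqrt n$, so that $(1+v)\nu\lesssim n^{3/2}\eta$. The first-round scores therefore satisfy
$$\beta\lesssim\frac{ra^2}{\sqrt n}\ \text{ on }V_1,\qquad\beta\lesssim C_1\eta\frac{ra^2}{\sqrt n}\ \text{ on }V_2,\qquad\beta\gtrsim C_1\frac{ra^2}{\sqrt n}\ \text{ on }V_3.$$
For large $C_1$ and small $\theta_0$, we get $U_2=V_3$. Every later set has correlation zero, so $\hat S=V$.

On $V$ we have $T\asymp w$ and $\nu\asymp n$, so $R(V)\lesssim r^2a^2/n+r\eta a^2$. Lemma 8(b) gives $R^*\ge R(V_1)\gtrsim r^2a^2/\theta$. Since $1/r\lesssim\theta+1/n$,
$$\frac{R(\hat S)}{R^*}\lesssim\frac\theta n+\frac{\theta\eta}r\lesssim\frac\theta n+\theta^4+\frac{\theta^3}{\sqrt n}.$$
The last term is at most the geometric mean of the other two.

*Conventional screening.* With $\theta$ fixed, Lemma 8 reads $R(F)\asymp\min(1,w/\sqrt d)$. Let $U$ contain all vertices whose score is at least the lowest score in $D$. By (12), each $u\in U$ has $w_u(V)\gtrsim\bar\rho$. Hence
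$$R(V)\gtrsim\bar\rho\,|U|/n,\qquad R(U)\gtrsim\bar\rho/|U|.$$
Both sets arise from thresholds, and one of these values is $\gtrsim\bar\rho/\sqrt n\asymp R^*/\sqrt n$.

Conversely, take the model of Section 5.2, where $R^*\gtrsim1$. For large $C_1$, every hub outscores vertices 1 and 2. The pair $\{1,2\}$ therefore contributes $O(n^{-1/2})$ to the density of any threshold set. Each leaf has total weight $O(n^{-1/2})$, so the other pairs also contribute $O(n^{-1/2})$. Thus $R(\hat S)\lesssim n^{-1/2}$. ∎

### A.2.3 Proof of Theorem 3

Condition on the labels, and let $q$ be the group size. The groups used in round $k$ are independent of $U_k$. Their entrywise errors $\hat\Delta-\Delta$ and $\hat\Delta'-\Delta$ are independent, centered and sub-Gaussian with variance proxy $1/q$.

Write $w_u=w_u(U_k)$ and expand $\hat w_u-w_u$ in these errors. With probability at least $1-n^{-3}$, the following two bounds hold:

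- The two linear terms are $O(\sqrt{w_u\log n/q})$, by Hoeffding's inequality.
- The product term is $O(\sqrt{n\log n}/q)$, by Bernstein's inequality for independent sub-exponential variables.

At most $2n$ scores are computed in total. So with probability at least $1-1/n$, all of them satisfy
$$\tfrac12w_u-\epsilon\le\hat w_u\le\tfrac32w_u+\epsilon,\qquad\epsilon=O\big(\sqrt{n\log n}/q\big).$$
The assumed sample size gives $\epsilon\le\rho^*/16$. In the population version, $\epsilon=0$.

Consider the first round that deletes a vertex of $D$. By (12), that vertex scores at least $\rho^*/2-\epsilon$, and so do at least half of the current vertices. Every score is at least $-\epsilon$, so the average is at least $\rho^*/4-\epsilon$. The average score of the output is at most $3\rho(\hat S)+\epsilon$. Hence $\rho(\hat S)\ge\rho^*/24$, and (11) gives $R(\hat S)\gtrsim\theta^2R^*$.

For the single-pair rule, let $\chi=\max_e2\Delta_e^2/(s_{0e}+s_{1e})$. By Theorem 1, the chosen pair has correlation $\asymp\min(1,\chi)$. Any set of $d$ pairs has $w\le\chi v$ and $\sqrt\tau\ge v/\sqrt d$. Therefore
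$$T/\nu\le w/\sqrt\tau+g^2/v\le\chi\sqrt d+\chi d.$$
Thus $R^*\lesssim n^2\min(1,\chi)$. ∎

### A.2.4 Proof of Theorem 4

For every $\varepsilon'>0$, it is NP-hard to approximate the maximum clique of an $h$-vertex graph within a factor $h^{1-\varepsilon'}$ [17, 18].

Given such a graph $\Gamma$, put $\alpha'=\min(\alpha,1)$ and $n=\lceil h^{1/\alpha'}\rceil$. The model of Section 5.3 lies in $\mathcal M(n,n^{-\alpha})$ and can be built in polynomial time. Lemma 8(b), applied to a maximum clique, gives $R^*\gtrsim\omega^2/h^3$.

We claim that from any vertex set $U$ one can compute a clique of $\Gamma$ whose size $\kappa$ satisfies
$$R(U)\lesssim\kappa^2/h^3.\tag{13}$$
Suppose $U$ contains $N$ vertices of $\Gamma$, spanning $E$ edges and $J$ non-edges. We may assume $E\ge1$, since otherwise $R(U)=0$.

Among these $N$ vertices, repeatedly choose one with the fewest remaining non-neighbors, and remove it together with those non-neighbors. The chosen vertices form a clique. If step $i$ removes $n_i$ vertices, the usual proof of Turán's bound gives
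$$2J\ge\sum_in_i(n_i-1)\ge N^2/\kappa-N.$$

If $N\le2\kappa$, then Lemma 8(a), with $1/h$ in place of $\theta$, gives
$$R(U)\lesssim h\,w(U)=E/h^3\lesssim\kappa^2/h^3.$$

If $N>2\kappa$, then $N^2\le4\kappa J$, so $E\le2\kappa J$. The non-edges give $v\ge J/4$ and $\nu\ge\sqrt J/4$. Also $w=E/h^4$ and $g^2\le E^2/h^4$. Since $\sqrt E\le h$,
$$R(U)\lesssim\frac1{h^4}\Big(\frac E{J^{1/2}}+\frac{E^2}{J^{3/2}}\Big)\lesssim\frac{\sqrt E\,\kappa^{3/2}}{h^4}\le\frac{\kappa^2}{h^3}.$$
This proves (13).

The efficiency in the theorem is at least $n^{\varepsilon-2\alpha'}\gtrsim h^{\varepsilon-2}$. By (13), it would yield a clique of size $\kappa\gtrsim\omega h^{\varepsilon/2-1}$ in polynomial time, which implies $\mathrm P=\mathrm{NP}$.

For the sample statement, take $n=h$ and draw $m$ observations from the same model. The sample distance covariances of [3] are V-statistics of bounded order with kernels of size $O(n^2)$. By the bounded differences inequality and a union bound over vertex sets, their errors are uniformly $O(n^2\sqrt{n/m})$ with high probability.

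Lemma 7 gives $\|\Sigma_0\|\gtrsim1/n$ whenever $|U|\ge2$. A polynomial sample size therefore estimates every $R(U)$ within $n^{-6}$. Since $R^*\gtrsim n^{-3}$, the assumed algorithm would return a set with $R(U)\gtrsim n^{\varepsilon-2}R^*$. Then (13) gives a randomized polynomial-time clique approximation of the same quality as before, so $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

### A.2.5 Proof of Theorem 5

Let $P_0\equiv1/2$ and $S=[p]$. Set $\Delta_{12}=p^{-1/8}$, set $\Delta_e=p^{-3/4}$ on the other pairs in $S$, and set $\Delta_e=0$ elsewhere.

The edge count in $S$ has a class mean difference $\gtrsim p^{5/4}$ and standard deviation $O(p)$ in each class. Chebyshev's inequality gives $L^*(S)\to0$ as $p\to\infty$.

Suppose the current set has $N$ vertices and contains 1 and 2. By Lemma 8, these two vertices score $\gtrsim p^{-1/4}/\sqrt N$, while all others score $\lesssim p^{-1/2}/\sqrt N$. For large $p$, both survive as long as $N-\lceil\delta N\rceil\ge2$. Some visited set therefore contains both and has at most $2/(1-\delta)$ vertices. Consequently,
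$$R^*\ge R(\hat S)\gtrsim p^{-1/4}.$$
On the other hand, every $U$ satisfies
$$R(U)\lesssim\rho(U)\le p^{-1/4}/|U|+p^{-1/2}.$$
Thus, for large $p$, the output and every maximizer have at most $C$ vertices.

On such a set, the total variation distance between the two classes is at most the sum of $|\Delta_e|$ over its pairs, which is $O(p^{-1/8})$. Hence $L^*(U)\ge\min(\pi_0,\pi_1)-O(p^{-1/8})$. ∎
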